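\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}

\title{Uniqueness of the optimal resource control in a reaction diffusion advection model: all horizons for large cost, and a sharp horizon for arbitrary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of a resource $0\le m\le M$ that maximizes the total population minus a cost $B\int m^2$, for a logistic reaction diffusion advection equation with bounded drift and no-flux boundary condition. The optimality system was known to have a unique solution when the horizon $T$ is small and, at the same time, $B$ is large. We show that either hypothesis is enough. For a nonzero initial density, uniqueness holds for every $T$ once $B$ exceeds a bound independent of $T$. For every $B>0$, it holds when $T\le T^*=4B+\Theta(BM)/M$, where $\Theta>1$ is the first zero of the solution of an explicit linear differential equation. The number $T^*$ does not depend on the habitat, the diffusion rate, the drift or the initial density, and it is the largest number with this property: for each $T>T^*$, some smooth time-dependent drift and some smooth initial density admit two optimal controls.
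\end{abstract}

\section{Introduction}
This paper concerns the uniqueness of the optimal resource $m(x,t)$ for a population whose density $u(x,t)$ obeys
\begin{equation}\label{state}
\begin{cases}
u_t-\nabla\cdot[\mu\nabla u-u\vec h]=u(m-u)&\text{in }Q_T=\Omega\times(0,T),\\
\mu\frac{\partial u}{\partial\nu}-u\vec h\cdot\nu=0&\text{on }S_T=\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
Throughout, $\Omega\subset\R^d$ ($d\ge1$) is a bounded connected open set with smooth boundary, $\mu,T,B,M$ are positive constants, $\vec h\in L^\infty(Q_T;\R^d)$, and $0\le u_0\in L^\infty(\Omega)\cap H^1(\Omega)$. A control is called optimal if it maximizes
\begin{equation}\label{J}
J(m)=\int_{Q_T}(u-Bm^2)\,dx\,dt\qquad\text{over}\qquad U=\{m\in L^\infty(Q_T):0\le m\le M\}.
\end{equation}
Thus the abundance of the species is weighed against the expense of supplying the resource. The adjoint $p$ of a control $m$ is the solution of
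\begin{equation}\label{adj}
\begin{cases}
-p_t-\mu\Delta p-\vec h\cdot\nabla p=1+(m-2u)p&\text{in }Q_T,\\
\frac{\partial p}{\partial\nu}=0\ \text{ on }S_T,\qquad p(\cdot,T)=0&\text{in }\Omega.
\end{cases}
\end{equation}
The \emph{optimality system} consists of \eqref{state}, \eqref{adj} and
\begin{equation}\label{char}
m=\min\Big\{M,\frac{up}{2B}\Big\},\qquad m\in U.
\end{equation}

The influence of the arrangement of resources on a diffusing population has been studied since the work of Cantrell and Cosner \cite{CC} on persistence; for the total population see Lou \cite{Lou} and Mazari, Nadin and Privat \cite{MNP}. Ding et al.\ \cite{Ding} maximized the net benefit at steady state, and Finotti, Lenhart and Phan \cite{FLP} took the drift in \eqref{state} as the control. Related parabolic allocation problems were treated by Bintz and Lenhart \cite{BL} and, for a resource with its own dynamics, in \cite{VBL}.

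Problem \eqref{state}--\eqref{J} is that of Bao, Li, Liang and Zhao \cite{BLLZ}. They showed that optimal controls exist and solve the optimality system. They also showed that this system has only one solution if $T<T_0$ and $B>B_0$, for some unspecified constants depending on the data \cite[Theorem 1.3]{BLLZ}. We know of no stronger uniqueness theorem for this problem.

A short horizon is a common hypothesis in bilinear control. El Mezegueldy and Dardour \cite{ED} recently removed it for exponentially stable systems that are linear in the state and are steered to zero by a scalar control. They use a large quadratic cost together with an $L^1$ cost, or else small control bounds. These stability and target assumptions fail here: for $m=0$ the linear part of \eqref{state} conserves mass, and the objective rewards growth. In the opposite direction, Pighin \cite{Pig} found semilinear tracking problems with several minimizers, and Lamonaca, Mazari-Fouquer and Nadin \cite{LMN} found multiple solutions of a stationary mean field system for a logistic fishery.

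We remove each of the two hypotheses of \cite{BLLZ} in turn, and we find the exact horizon up to which uniqueness holds for all data. For $\beta>0$, let $\Theta(\beta)$ be the first positive zero of the solution of
\begin{equation}\label{ode}
(e^s+4\beta-1)\,y''+(1+2\beta)\,y'+(1-2\beta)\,y=0,\qquad y(0)=1,\quad y'(0)=-1.
\end{equation}
Lemma \ref{theta} shows that $1<\Theta(\beta)\le\log(4\beta+2)+\pi/2$. Define
\begin{equation}\label{Tstar}
T^*(B,M)=4B+\frac{\Theta(BM)}{M}.
\end{equation}
Our results are the following.

\begin{thm}[Uniqueness for every horizon]\label{T1}
Let $\|\vec h\|_{L^\infty}\le H$. There is a constant $C_0>0$, depending only on $\Omega,\mu,M,H$ and not on $T$, such that the optimality system has exactly one solution whenever
\begin{equation}\label{large}
B\int_\Omega\min\{u_0,1\}\,dx\ge C_0 .
\end{equation}
\end{thm}

\begin{thm}[Uniqueness for arbitrary data]\label{T2}
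If $T\le T^*(B,M)$, then the optimality system has exactly one solution for all $\Omega,\mu,\vec h,u_0$. In particular this holds if $T\le 4B+1/M$.
\end{thm}

\begin{thm}[Sharpness of the horizon]\label{T3}
Let $\Omega,\mu,B,M$ be arbitrary and let $T>T^*(B,M)$. Then there are a drift $\vec h\in C^\infty(\overline{Q_T};\R^d)$, vanishing near $S_T$, and a positive $u_0\in C^\infty(\overline\Omega)$ for which $J$ has at least two global maximizers in $U$.
\end{thm}

In Theorems \ref{T1} and \ref{T2} the solution gives the unique optimal control, and a sufficiently relaxed forward-backward sweep converges to it from every initial guess in $U$ (Lemma \ref{sweep}). The drift in Theorem \ref{T3} is large and depends on time. For a given drift and initial density, uniqueness may persist beyond $T^*$, as Theorem \ref{T1} shows.

Section 2 collects the lemmas, and Section 3 proves the three theorems. Section 4 gives explicit examples, one of which shows that $C_0$ in \eqref{large} cannot be taken arbitrarily small, even when $\vec h=0$.

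\section{Preliminary lemmas}
We write $\|\cdot\|$ for the norm of $L^2(Q_T)$ and give $U$ the corresponding metric. Solutions are weak solutions in
\[
\mathcal W=\{z\in L^2(0,T;H^1(\Omega)):z_t\in L^2(0,T;H^1(\Omega)^*)\}\subset C([0,T];L^2(\Omega)).
\]
The operators in \eqref{state} and \eqref{adj}, with their boundary conditions, are defined by
\[
\langle Lz,\varphi\rangle=\langle L^*\varphi,z\rangle=-\int_\Omega(\mu\nabla z-z\vec h)\cdot\nabla\varphi\,dx .
\]
We use freely the weak comparison principle for these operators with Lipschitz reaction terms. Let $G(t,s)$, $t\ge s$, be the solution operator of $z_t=Lz$. It is positive and preserves integrals, so its adjoint $G(t,s)^*$ is positive and preserves constants. If $z\ge0$ solves $z_t=Lz+cz$ with $c_1\le c(x,t)\le c_2$, then
\begin{equation}\label{comp}
e^{c_1(t-s)}G(t,s)z(s)\le z(t)\le e^{c_2(t-s)}G(t,s)z(s).
\end{equation}

\begin{lem}\label{harnack}
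Let $\|\vec h\|_{L^\infty}\le H$ and $\sigma>0$. There is $\Lambda_\sigma>|\Omega|$, depending only on $\Omega,\mu,H,\sigma$, such that for $0\le f\in L^2(\Omega)$
\begin{equation}\label{kernel}
\Lambda_\sigma^{-1}\int_\Omega f\le G(s+\sigma,s)f\le\Lambda_\sigma\int_\Omega f .
\end{equation}
The same bounds hold for $G(s+\sigma,s)^*$. Moreover, for bounded $f$,
\begin{equation}\label{osc}
\osc G(t,s)^*f\le(1-|\Omega|/\Lambda_1)^{\lfloor t-s\rfloor}\osc f,\qquad \osc f=\sup_\Omega f-\inf_\Omega f.
\end{equation}
\end{lem}

\begin{proof}
Extend $\vec h$ by zero for $t>T$ and put $z(t)=G(t,s)f$. Nonnegative weak solutions of $z_t=\nabla\cdot(A\nabla z-bz)$, with $A,b$ bounded and measurable and $A$ uniformly elliptic, satisfy the interior parabolic Harnack inequality \cite{AS}. Its constant depends only on the coefficient bounds and on the cylinders. Near $\partial\Omega$ we flatten the boundary by a map with Jacobian one and reflect $z$ evenly. By the no-flux condition, the reflected function solves an equation of the same type. A finite chain of cylinders now gives
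\[
\sup_\Omega z(t)\le C\inf_\Omega z(t+\sigma/2)\qquad(t\ge s+\sigma/2).
\]
Apply this at $t=s+\sigma/2$ and $t=s+\sigma$, and use $\int_\Omega z(t)=\int_\Omega f$. This proves \eqref{kernel}, and the bounds for $G^*$ follow by duality. The lower bound for $G(s+1,s)^*$, applied to $f-\inf f$ and to $\sup f-f$, gives \eqref{osc} for $t-s=1$. The general case follows by iteration, since $G^*$ never increases the oscillation.
\end{proof}

For $m\in U$, problem \eqref{state} has a unique weak solution $u(m)$. It is nonnegative and bounded in terms of $\Omega,\mu,M,T$ and upper bounds for $\|\vec h\|_{L^\infty}$ and $\|u_0\|_{L^\infty}$; see \cite[Lemma 2.3]{BLLZ} and \cite{FLP}. The adjoint $p(m)$ is continuous on $\overline{Q_T}$ by the $W^{2,1}_r$ estimates, as in \cite[Lemma 2.5]{BLLZ}. By comparison with functions of $t$, it is positive for $t<T$ and bounded uniformly in $m\in U$.

\begin{lem}\label{cont}
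Let $m,\tilde m\in U$ have states $u,\tilde u$. The following hold with constants independent of $m$ and $\tilde m$.
\begin{itemize}
\item[(a)] $\sup_t\|\tilde u(t)-u(t)\|_{L^2(\Omega)}\le C\|\tilde m-m\|$.
\item[(b)] If controls in $U$ converge weakly in $L^2(Q_T)$ and the initial data converge uniformly, then the states and adjoints converge to those of the limit, weakly in $\mathcal W$ and strongly in $L^2(Q_T)$.
\item[(c)] Let $u_0\not\equiv0$. For each $\sigma>0$ we have $u\ge c_\sigma>0$ for $t\ge\sigma$. For each $\delta>0$ there is $\delta_0>0$ such that $\|\tilde m-m\|\le\delta_0$ implies $|\tilde u/u-1|\le\delta$ in $Q_T$.
\end{itemize}
\end{lem}

\begin{proof}
The difference $v=\tilde u-u$ solves $v_t=Lv+(\tilde m-u-\tilde u)v+(\tilde m-m)u$ with $v(0)=0$, so (a) is the usual energy estimate.

In (b) the states and adjoints are bounded in $\mathcal W\cap L^\infty(Q_T)$, hence precompact in $L^2(Q_T)$ by the Aubin--Lions lemma. We may therefore pass to the limit in the weak formulations, whose solutions are unique.

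For (c), let $K$ bound $|m-u(m)|$ for all $m\in U$. The lower bound follows from \eqref{comp} and \eqref{kernel}. For $t\le\sigma$, \eqref{comp} with $s=0$ gives $\tilde u/u\le e^{2K\sigma}$. For $t\ge\sigma$, \eqref{comp}, \eqref{kernel} and (a) give
\[
\frac{\tilde u(t)}{u(t)}\le e^{2K\sigma}\Big(1+\frac{G(t,t-\sigma)|v(t-\sigma)|}{G(t,t-\sigma)u(t-\sigma)}\Big)\le e^{2K\sigma}\big(1+C_\sigma\|\tilde m-m\|\big).
\]
The same bounds hold for $u/\tilde u$. Choose first $\sigma$ and then $\delta_0$ small.
\end{proof}

Define $F(m)=\min\{M,u(m)p(m)/(2B)\}$, and let $Z\subset U$ be the set of fixed points of $F$. Solutions of the optimality system correspond one to one to the points of $Z$.

The last assertion of the next lemma is a version of Arrow's sufficient condition \cite{SS}. For semilinear equations, bounds on the adjoint were used to certify global optimality by Ahmad Ali, Deckelnick and Hinze \cite{ADH}.

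\begin{lem}\label{expand}
Let $m,m+l\in U$, $u=u(m)$, $p=p(m)$ and $v=u(m+l)-u$. Then
\begin{equation}\label{exact}
J(m+l)-J(m)=\int_{Q_T}\big[(up-2Bm)l+plv-pv^2-Bl^2\big].
\end{equation}
If $m\in Z$ and $p<4B$ in $Q_T$, then $m$ is the unique maximizer of $J$.
\end{lem}

\begin{proof}
We have $v_t-Lv-(m-2u)v=lu+lv-v^2$ and $v(0)=0$. Testing with $p$ gives $\int_{Q_T}v=\int_{Q_T}p(lu+lv-v^2)$, and \eqref{exact} follows. If $m\in Z$, then $(up-2Bm)l\le0$ by \eqref{char}. Since $lv-v^2\le l^2/4$, the integrand in \eqref{exact} is then at most $(p/4-B)l^2$.
\end{proof}

To pass from local to global uniqueness we use the forward-backward sweep \cite{LW}, in the relaxed form $\Gamma(m)=(1-\lambda)m+\lambda F(m)$.

\begin{lem}\label{sweep}
Optimal controls exist and belong to $Z$. If $Z$ is finite and $\lambda>0$ is small enough, then for every $m\in U$ the iterates $\Gamma^k(m)$ converge to a point of $Z$. If there are $c,\delta_0>0$ such that
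\begin{equation}\label{growth}
J(\tilde m)\le J(m)-c\|\tilde m-m\|^2\quad\text{for all }m\in Z,\ \tilde m\in U\text{ with }\|\tilde m-m\|\le\delta_0,
\end{equation}
then $Z$ is a single point.
\end{lem}

\begin{proof}
The set $U$ is weakly compact. By Lemma \ref{cont}(b), $J$ is weakly upper semicontinuous and so attains its maximum. Also, $F$ is continuous from the weak to the strong topology, so $F(U)$ and $Z$ are compact.

Put $e=F(m)-m$. As $F(m)$ is the pointwise projection of $up/(2B)$ onto $[0,M]$, we have $(up-2Bm)e\ge2Be^2$. By \eqref{exact} and Lemma \ref{cont}(a),
\[
J(\Gamma(m))-J(m)\ge(2B\lambda-C\lambda^2)\|e\|^2\ge B\lambda\|e\|^2\qquad\text{for }0<\lambda\le\min\{1,B/C\}.
\]
Thus maximizers lie in $Z$. Along an orbit $m_k=\Gamma^k(m)$ we get $F(m_k)-m_k\to0$. The orbit is therefore precompact, its limit points lie in $Z$, and $m_{k+1}-m_k\to0$. If $Z$ is finite, the orbit converges.

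Assume \eqref{growth}. Distinct points of $Z$ are then more than $\delta_0$ apart, so $Z$ is finite. Given $m^*\in Z$, choose $\delta_1\in(0,\delta_0]$ such that $\Gamma$ maps the $\delta_1$-ball about $m^*$ into the $\delta_0$-ball. Put
\[
O=\{m\in U:\|m-m^*\|<\delta_1,\ J(m)>J(m^*)-c\delta_1^2\}.
\]
This is an open neighborhood of $m^*$ in $U$. Since $\Gamma$ does not decrease $J$, \eqref{growth} gives $\Gamma(O)\subset O$. All orbits in $O$ thus converge to $m^*$, and the basin of attraction of $m^*$ is the open set $\bigcup_k\Gamma^{-k}(O)$. The basins partition the connected set $U$, so there is only one.
\end{proof}

The next identity is the quadratic case of the general relative entropy identity of Michel, Mischler and Perthame \cite{MMP}, with source terms.

\begin{lem}\label{entropy}
Let $u,v,p\in\mathcal W\cap L^\infty(Q_T)$ satisfy $u_t-Lu=f_1$, $v_t-Lv=f_2$ and $-p_t-L^*p=f_3$ with bounded $f_i$. On any time interval where $u$ has a positive lower bound, $w=v/u$ satisfies
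\[
\frac{d}{dt}\int_\Omega upw^2=\int_\Omega\big[-2\mu up|\nabla w|^2-pw^2f_1+2pwf_2-uw^2f_3\big].
\]
\end{lem}

\begin{proof}
By the chain rule, justified by mollification in time, the derivative equals $-\langle u_t,pw^2\rangle+2\langle v_t,pw\rangle+\langle p_t,uw^2\rangle$. With $X=\mu\nabla u-u\vec h$, the terms containing $L$ and $L^*$ add up to the integral of
\[
X\cdot\nabla(pw^2)-2(wX+\mu u\nabla w)\cdot\nabla(pw)+(w^2X+2\mu uw\nabla w)\cdot\nabla p=-2\mu up|\nabla w|^2.\qedhere
\]
\end{proof}

From now on $\beta=BM$, $\Theta=\Theta(\beta)$ and $\Pi(s)=e^s+4\beta-1$. Let $P$ solve $P'=1+M(P-4B)_+$ with $P(0)=0$, that is,
\begin{equation}\label{P}
P(\tau)=\tau\quad(0\le\tau\le4B),\qquad P(\tau)=M^{-1}\Pi\big(M(\tau-4B)\big)\quad(\tau\ge4B).
\end{equation}

\begin{lem}\label{theta}
The solution $y$ of \eqref{ode} has a first positive zero $\Theta$, and $1<\Theta\le\log(4\beta+2)+\pi/2$. On $[0,\Theta)$ the function $\rho=-y'/y-1$ is nonnegative and solves
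\begin{equation}\label{ric}
\rho'=(1+\rho)^2-\frac{2\beta(2+\rho)+\rho}{\Pi},\qquad\rho(0)=0.
\end{equation}
\end{lem}

\begin{proof}
Equation \eqref{ric} follows from \eqref{ode} as long as $y>0$. Its right side is $1-4\beta/\Pi$ plus a multiple of $\rho$, and $1-4\beta/\Pi>0$ for $s>0$. Hence $\rho>0$ for $s>0$. For $s\ge\log(4\beta+2)$ we have $\Pi\ge8\beta+1$, so $\rho'\ge\rho^2+\rho+\frac12$. This forces blow-up within a further time $\pi/2$, which proves the existence of $\Theta$ and the upper bound. Finally, $1/(1+\rho)$ goes from $1$ to $0$ on $(0,\Theta)$ with derivative greater than $-1$, so $\Theta>1$.
\end{proof}

The last lemma concerns a scalar problem, which will describe a population confined to a small ball. Given a positive $\kappa\in C^\infty[0,T]$ and $a>0$, we maximize
\begin{equation}\label{scalar}
j(n)=\int_0^T\Big(N-\frac{Bn^2}{\kappa}\Big)dt,\qquad N'=N(n-\kappa N),\quad N(0)=a,
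\end{equation}
over measurable $n:[0,T]\to[0,M]$. The proof uses Jacobi's classical conjugate point argument.

\begin{lem}\label{gap}
If $T>T^*(B,M)$, there are a positive $\kappa\in C^\infty[0,T]$ and $b>0$ such that every optimal trajectory of \eqref{scalar} satisfies
\begin{equation}\label{three}
N(T)\ne b\ \text{ if }\tfrac12\le a\le2,\qquad N(T)<b\ \text{ if }a=\tfrac12,\qquad N(T)>b\ \text{ if }a=2.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: general properties.} Weak compactness of the controls, the Arzel\`a--Ascoli theorem and weak lower semicontinuity of the cost give existence of optimal controls and the following stability property.
\begin{itemize}
\item[(S)] Suppose that $\kappa_i\to\kappa>0$ uniformly, $a_i\to a>0$, and $n_i$ is optimal for $(\kappa_i,a_i)$ up to an error tending to zero. Then a subsequence of the trajectories converges uniformly to an optimal trajectory for $(\kappa,a)$.
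\end{itemize}
Let $-\xi'=1+(n-2\kappa N)\xi$ with $\xi(T)=0$, and let $v$ be the change of $N$ when $n$ is replaced by $n+l$. As in Lemma \ref{expand},
\begin{equation}\label{sexact}
j(n+l)-j(n)=\int_0^T\Big[\Big(N\xi-\frac{2Bn}\kappa\Big)l+\xi lv-\kappa\xi v^2-\frac{Bl^2}\kappa\Big]dt.
\end{equation}
So every optimal control is an \emph{extremal}, meaning that $n=\min\{M,\kappa N\xi/(2B)\}$. Along an extremal, $(N,\xi)$ solves a locally Lipschitz system with $\xi(T)=0$. Hence, for fixed $\kappa$, an extremal is determined by $N(T)$.

It follows that optimal trajectories $N_1,N_2$ with different initial values never meet on $[0,T]$. If they did, their parts after the meeting time would have equal payoffs. Following $N_1$ and then $N_2$ would thus be optimal. This extremal ends at $N_2(T)$, so it equals $N_2$, which is false at $t=0$.

\emph{Step 2: extremals with prescribed $\kappa N$.} For a bounded function $g\ge0$ define $\xi,n,N$ by
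\begin{equation}\label{inverse}
-\xi'=1+(n-2g)\xi,\quad\xi(T)=0,\qquad n=\min\Big\{M,\frac{g\xi}{2B}\Big\},\qquad N(t)=\exp\int_0^t(n-g).
\end{equation}
Since $(n-2g)\xi\le n(\xi-4B)$, we have $0<\xi\le P(T-t)$ for $t<T$. Call $g$ \emph{regular} if it is smooth, positive and $g(t)P(T-t)<2BM$ on $[0,T]$. In that case $0<n<M$ on $[0,T)$, and $n$ is an extremal for $\kappa=g/N$ and $a=1$.

Put $t_0=T-4B>0$. Let $l$ be bounded and vanish on $(t_0,T]$, and let $w'=l-gw$ with $w(0)=0$. For regular $g$ and small $\eps$ the control $n+\eps l$ is admissible, and it changes $N$ by $\eps Nw+O(\eps^2)$. By \eqref{sexact}, $j(n+\eps l)-j(n)=\eps^2\mathcal Q_g(l)+o(\eps^2)$, where
\[
\mathcal Q_g(l)=\int_0^TN\xi\,(lw-gw^2)\,dt-\int_0^{t_0}N\xi\,\frac{l^2}{2n}\,dt .
\]

\emph{Step 3: an extremal that is not optimal.} Consider first $g_*=2BM/P(T-t)$ on $[0,t_0]$, with $g_*=0$ on $(t_0,T]$. For this function \eqref{inverse} gives $\xi=P(T-t)$, and $n=M$ on $[0,t_0]$. Use the variable $s=M(t_0-t)\in[0,s_0]$, where $s_0=Mt_0>\Theta$, and set $A(s)=\int_0^s\Pi^{-1}$. Then $g_*=2\beta M/\Pi$. From $\frac{d}{dt}\log(N\xi)=g_*-1/\xi$ we get $N\xi=c\,e^{(1-2\beta)A}$ with $c>0$.

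For $Y\in C^1[0,s_0]$ with $Y(s_0)=0$, take $l=-Me^{2\beta A}Y'$ on $[0,t_0]$. Then $w=e^{2\beta A}Y$ there. With $\omega=e^{(1+2\beta)A}$, an integration by parts gives
\[
\mathcal Q_{g_*}(l)=-c\int_0^{s_0}\omega\Big(YY'+\frac{2\beta}\Pi Y^2+\frac12Y'^2\Big)ds=\frac c2\,\mathcal E(Y),
\]
where
\[
\mathcal E(Y)=Y(0)^2+\int_0^{s_0}\omega\Big(\frac{1-2\beta}\Pi Y^2-Y'^2\Big)ds .
\]
Equation \eqref{ode} can be written $(\omega y')'+(1-2\beta)\omega y/\Pi=0$. So the function $Y_0$, equal to $y$ on $[0,\Theta]$ and to zero on $[\Theta,s_0]$, has $\mathcal E(Y_0)=y(0)^2+y(0)y'(0)=0$.

Suppose that $\mathcal E\le0$ on $\{Y\in H^1(0,s_0):Y(s_0)=0\}$. Then $Y_0$ is a maximizer, so it solves the differential equation in \eqref{ode} on all of $(0,s_0)$. As it vanishes on an interval, it vanishes identically, contrary to $Y_0(0)=1$. Hence $\mathcal E(Y)>0$ for some $Y$, which by density may be taken in $C^1$. Fix the corresponding $l$.

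By a cutoff to the right of $t_0$, choose uniformly bounded regular functions $g_k$ with $g_k=(1-1/k)g_*$ on $[0,t_0]$ and $g_k\to0$ pointwise on $(t_0,T]$. By Gronwall's inequality, the corresponding $\xi,N,w$ converge uniformly on $[0,T]$, and $n\to M$ uniformly on $[0,t_0]$. Thus $\mathcal Q_{g_k}(l)\to\mathcal Q_{g_*}(l)>0$. We may therefore fix a regular $g$ whose extremal is not optimal.

\emph{Step 4: choice of $\kappa$ and $b$.} For $0<\theta\le1$ the function $\theta g$ is regular. The associated $n_\theta$, $N_\theta$ and $\kappa_\theta=\theta g/N_\theta$ depend continuously on $\theta$ in the uniform norm, and $\kappa_\theta\le C\theta$. At $n_\theta$ the first term in \eqref{sexact} vanishes, and $\int_0^T\xi lv\le C\int_0^Tl^2$ uniformly in $\theta$. So $n_\theta$ is optimal for $(\kappa_\theta,1)$ when $\theta$ is small.

The set of $\theta$ for which $n_\theta$ is optimal is closed in $(0,1]$ by (S), and it does not contain $1$. Let $\theta_1<1$ be its largest element. For $\kappa_{\theta_1}$, Step 1 shows that optimal trajectories from $a=\frac12$ end strictly below $N_{\theta_1}(T)$, and those from $a=2$ end strictly above it. By (S), this remains true for some $\theta\in(\theta_1,1)$ in place of $\theta_1$. Take $\kappa=\kappa_\theta$ and $b=N_\theta(T)$. An optimal trajectory ending at $b$ would coincide with $N_\theta$, which is not optimal. This proves \eqref{three}.
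\end{proof}

\section{The proof of the main results}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $m\in Z$ have state $u$ and adjoint $p$. By Lemmas \ref{expand} and \ref{sweep}, it suffices to prove that $p<4B$. Put
\[
q=up,\qquad N(t)=\int_\Omega u\,dx,\qquad\alpha=\int_\Omega\min\{u_0,1\}\,dx\in(0,|\Omega|].
\]
Constants in this proof depend only on $\Omega,\mu,M,H$. If $T\le3$, then $p\le3e^{3M}$, which suffices because $B\ge C_0/|\Omega|$. Assume $T>3$.

\emph{Step 1: a bound for $q$.} From $N'\le MN-N^2/|\Omega|$ we get $N(t)\le|\Omega|(M+1/t)$. By \eqref{comp} and \eqref{kernel}, there is a constant $K$ such that
\[
u(t)\le e^M\Lambda_1N(t-1)\le K\quad(t\ge2),\qquad u(t)\ge e^{-K}\Lambda_1^{-1}N(t-1)\quad(t\ge3).
\]
For $t\ge3$ we have $|m-2u|\le K_1:=M+2K$. With $t'=\min\{t+1,T\}$, comparison gives
\[
e^{-K_1}\zeta\le p(t)\le e^{K_1}\zeta,\qquad\zeta=G(t',t)^*p(t')+t'-t.
\]
Either $t'=t+1$ and Lemma \ref{harnack} applies, or $p(t')=0$. In both cases we obtain $C_1\ge1$ such that
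\begin{equation}\label{ell}
\sup_\Omega p(t)\le C_1\inf_\Omega p(t),\qquad\sup_\Omega q(t)\le C_1\inf_\Omega q(t)\qquad(3\le t\le T).
\end{equation}
The function $I(t)=\int_\Omega q\,dx$ satisfies
\[
I'=\int_\Omega u(q-1)\,dx,\qquad I(T)=0.
\]
Whenever $t\ge3$ and $I(t)>C_1|\Omega|$, \eqref{ell} gives $q(t)>1$, so $I'\ge0$. If this happened once, $I$ could never return to zero. Hence
\begin{equation}\label{qbound}
I\le C_1|\Omega|\quad\text{and}\quad q\le C_1^2\qquad(3\le t\le T).
\end{equation}

\emph{Step 2: a bound for $p$ at early times.} The state $u$ dominates the solution $\underline u$ with control $0$ and initial value $\min\{u_0,1\}$. On $[0,3]$ we have $\underline u\le C$, so $\frac{d}{dt}\int_\Omega\underline u\ge-C\int_\Omega\underline u$ and $N(3)\ge e^{-3C}\alpha$. By \eqref{ell}, $\sup p(3)\le C_1I(3)/N(3)$. Together with \eqref{qbound} and comparison, this gives
\begin{equation}\label{early}
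p\le e^{3M}\big(\sup_\Omega p(3)+3\big)\le C_2/\alpha\qquad(0\le t\le3).
\end{equation}

\emph{Step 3: conclusion.} Let $C_3=2C_1^2\Lambda_1/|\Omega|$. Since $\alpha\le|\Omega|$, we can fix $C_0$ so that \eqref{large} implies
\[
B\ge C_2/\alpha,\qquad2BM\ge C_1^2,\qquad2B\ge C_1^2C_3 .
\]
By \eqref{qbound}, $m=q/(2B)$ for $t\ge3$. There \eqref{adj} becomes
\begin{equation}\label{plin}
-p_t-L^*p=f,\qquad f=1+\frac q{2B}(p-4B).
\end{equation}
Suppose that $p$ reaches $4B$, and let $t_1$ be the largest time with $\max_{\overline\Omega}p(t_1)=4B$. By \eqref{early}, $t_1>3$. On $[t_1,T]$ we have $0\le p\le4B$, so $1-2C_1^2\le f\le1$. Duhamel's formula
\[
p(t_1)=\int_{t_1}^TG(t,t_1)^*f(t)\,dt
\]
and \eqref{osc} give $\osc p(t_1)\le C_3$. Therefore $p(t_1)\ge4B-C_3$ in $\Omega$.

Regard \eqref{plin} as a linear equation for $p$, with $q$ given. The constant $4B-C_3$ is a subsolution on $[3,t_1]$, because $qC_3\le2B$. Thus $p(3)\ge4B-C_3\ge2B$. But \eqref{early} gives $p(3)\le B$. This contradiction proves $p<4B$.
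\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If $u_0\equiv0$, then $Z=\{0\}$. Assume $u_0\not\equiv0$. Let $m\in Z$ have state $u$ and adjoint $p$, and put $q=up$. Then $u,p,m>0$ in $Q_T$ and $q\ge2Bm$. The constants below may depend on the data but not on $m$.

\emph{Step 1: a barrier for $p$.} We have
\[
(m-2u)p=mp-2q\le m(p-4B)\le M(p-4B)_+ .
\]
By comparison, $p\le P(T-t)$. If $T\le4B$, then $p<4B$ in $Q_T$ and Lemma \ref{expand} finishes the proof.

Let $T>4B$. To include the endpoint $T=T^*$, we improve the barrier slightly. On $[T-2B,T]$ we have $p\le2B$, hence $m\le u$. Also $u\ge c>0$ there, by Lemma \ref{cont}(c). So $-p_t-L^*p\le1-cp$ on this interval, and
\[
p(T-2B)\le\frac{1-e^{-2Bc}}c\le2B-\eta
\]
for some $\eta\in(0,T-4B)$. Comparison now gives $p\le P(T-t-\eta)$ for $t\le T-2B$. With $s(t)=M(T-4B-\eta-t)_+$, we conclude that
\begin{equation}\label{barrier}
p\le\hat P(t):=\frac{\Pi(s(t))}M,\qquad\hat P\ge4B,\qquad s(t)\le\Theta-M\eta\qquad(0\le t\le T).
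\end{equation}

\emph{Step 2: a multiplier.} Put
\[
\Phi(t,r)=(1+r)^2-\frac{2B(2+r)}{\hat P(t)},
\]
so that $\Phi\ge0$ for $r\ge0$. Consider the terminal value problem
\begin{equation}\label{mult}
-r'=M\Phi(t,r)-\frac r{\hat P}+\eps,\qquad r(T)=0 .
\end{equation}
By \eqref{ric} and \eqref{barrier}, $\rho(s(t))$ solves it on all of $[0,T]$ for $\eps=0$; note that $\Phi(t,0)=0$ where $s(t)=0$. By continuous dependence we can fix $\eps>0$ for which \eqref{mult} has a solution $r\in C^1[0,T]$. Since the right side is positive at $r=0$, we have $r\ge0$.

\emph{Step 3: quadratic growth.} Let $\delta\in(0,\frac12]$, to be fixed below, and take $\delta_0$ from Lemma \ref{cont}(c). Let $m+l\in U$ with $\|l\|\le\delta_0$. Put $v=u(m+l)-u$ and $w=v/u$, so that $|w|\le\delta$. We claim that
\[
(q-2Bm)l-Bl^2\le-\frac{ql^2}{2m}.
\]
Where $m<M$ this is an equality. Where $m=M$ it follows from $q\ge2BM$ and $l\le-l^2/(2M)$, the latter because $-M\le l\le0$. Thus \eqref{exact} gives
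\begin{equation}\label{A}
2[J(m+l)-J(m)]\le\int_{Q_T}q\Big[-\frac{l^2}m+2lw-2uw^2\Big].
\end{equation}

Let $E(t)=\int_\Omega qw^2dx$. Apply Lemma \ref{entropy} with
\[
f_1=u(m-u),\qquad f_2=(m-2u-v)v+l(u+v),\qquad f_3=1+(m-2u)p.
\]
Dropping the gradient term, we find for a.e.\ $t>0$
\[
E'\le\int_\Omega q\Big[2lw(1+w)-u(1+2w)w^2-\frac{w^2}p\Big]dx.
\]
Moreover $E(T)=0$, and $E(t)\le C\int_\Omega|v(t)|\,dx\to0$ as $t\to0$. Integrating $(rE)'$ over $(0,T)$ therefore gives
\[
0\le\int_{Q_T}q\Big[2rlw(1+w)-ru(1+2w)w^2+\Big(r'-\frac rp\Big)w^2\Big].
\]
Adding this to \eqref{A}, we obtain $2[J(m+l)-J(m)]\le\int_{Q_T}qR$, where
\[
R=-\frac{l^2}m+2(1+r+rw)lw-u(2+r+2rw)w^2+\Big(r'-\frac rp\Big)w^2 .
\]
Here $2+r+2rw>0$, $u\ge2Bm/\hat P$ and $1/p\ge1/\hat P$. By Young's inequality,
\begin{align*}
R&\le-\frac{\delta l^2}m+\Big[m\Big(\frac{(1+r+rw)^2}{1-\delta}-\frac{2B(2+r+2rw)}{\hat P}\Big)+r'-\frac r{\hat P}\Big]w^2\\
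&\le-\frac{\delta l^2}m+\Big[M\big(\Phi(t,r)+C\delta\big)+r'-\frac r{\hat P}\Big]w^2\\
&=-\frac{\delta l^2}m+(MC\delta-\eps)w^2 .
\end{align*}
The constant $C$ depends only on $\max r$, and the second line uses $\Phi\ge0$ and $m\le M$. Fix $\delta$ with $MC\delta\le\eps$. Since $q/m\ge2B$, we arrive at
\[
J(m+l)\le J(m)-\delta B\|l\|^2 .
\]
This is \eqref{growth}, and Lemma \ref{sweep} shows that $Z$ is a single point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Take $\kappa$ and $b$ from Lemma \ref{gap}. We construct a drift that holds the population in a ball of volume $\eps/\kappa(t)$, where diffusion makes it almost uniform. The constants below are independent of small $\eps>0$, of $a\in[\frac12,2]$ and of the control.

\emph{Step 1: the data.} Assume $0\in\Omega$, and let $D$ be the ball of volume one centered at $0$. Choose $\chi_\eps\in C_c^\infty(2D)$ with $0\le\chi_\eps\le1$, $\chi_\eps=1$ on $D$ and $\int\chi_\eps\le1+\eps$. Define
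\[
\phi=\kappa(t)\,\chi_\eps\big((\kappa(t)/\eps)^{1/d}x\big),\qquad\psi=\phi+\eps^2,\qquad V=-\frac{\kappa'(t)}{d\,\kappa(t)}\,x,
\]
and take
\[
\vec h=\frac{\mu\nabla\psi+\phi V}\psi,\qquad u_0=a\,\psi(\cdot,0).
\]
For small $\eps$ these data have the properties stated in the theorem. Differentiation gives $\phi_t+\nabla\cdot(\phi V)=0$, while $\mu\nabla\psi-\psi\vec h=-\phi V$. Hence $\psi_t=L\psi$. On the ball $D_t=(\eps/\kappa(t))^{1/d}D$ we have $\psi=\kappa(t)+\eps^2$. Moreover $\int_{\Omega\setminus D_t}\psi\,dx\le C\eps^2$.

\emph{Step 2: reduction to \eqref{scalar}.} Let $m\in U$, $u=u(m)$ and $z=u/\psi$. By comparison, $0\le z\le2e^{MT}$. Lemma \ref{entropy}, applied to the triple $(\psi,u,1)$, gives
\[
\frac{d}{dt}\int_\Omega\psi z^2+2\mu\int_\Omega\psi|\nabla z|^2\le2M\int_\Omega\psi z^2\le C\eps .
\]
Thus $\int_{Q_T}\psi|\nabla z|^2\le C\eps$. Let $\bar z(t)$ and $n_\eps(t)$ be the averages of $z$ and $m$ over $D_t$. The Poincar\'e inequality on $D_t$ and the Cauchy--Schwarz inequality give
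\[
\int_0^T\!\!\int_{D_t}|z-\bar z|\,dx\,dt\le C\eps^{1+1/d}.
\]
The rescaled population $N_\eps(t)=\eps^{-1}\int_\Omega u\,dx$ equals $\bar z+O(\eps)$. It follows that
\[
\|u-\kappa N_\eps\mathbf 1_{D_t}\|_{L^1(Q_T)}\le C\eps^{1+1/d}.
\]
Insert this in $N_\eps'=\eps^{-1}\int_\Omega u(m-u)\,dx$, and use that $u$ and $N_\eps$ are uniformly bounded. We get
\[
\|N_\eps'-N_\eps(n_\eps-\kappa N_\eps)\|_{L^1(0,T)}\le C\eps^{1/d},\qquad N_\eps(0)=a+O(\eps).
\]
By Gronwall's inequality, $N_\eps$ is uniformly within $C\eps^{1/d}$ of the trajectory of \eqref{scalar} with control $n_\eps$.

By Jensen's inequality, $\eps^{-1}\int_\Omega m^2dx\ge n_\eps^2/\kappa$, with equality for $m=n(t)\mathbf 1_{D_t}$. Therefore
\[
\eps^{-1}J(m)\le j(n_\eps)+C\eps^{1/d},\qquad\eps^{-1}J(n\mathbf 1_{D_t})\ge j(n)-C\eps^{1/d}
\]
for every $m\in U$ and every scalar control $n$. So if $m$ is optimal for $J$, then $n_\eps$ is optimal for $j$ up to an error $2C\eps^{1/d}$.

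\emph{Step 3: two optimal controls.} For all sufficiently small $\eps$, every optimal control of $J$ satisfies \eqref{three} with $N_\eps(T)$ in place of $N(T)$. Otherwise Step 2 and property (S), applied along a sequence $\eps\to0$, would give an optimal trajectory of \eqref{scalar} that violates \eqref{three}. Fix such an $\eps$ and put
\[
\mathcal A_\pm=\big\{a\in[\tfrac12,2]:\text{ some optimal control has }\pm(N_\eps(T)-b)\ge0\big\}.
\]
By Lemma \ref{cont}(b), if $a_i\to a$, then a weak limit of optimal controls for $a_i$ is optimal for $a$, and $N_\eps(T)$ passes to the limit. So both sets are closed. They cover $[\frac12,2]$, with $\frac12\in\mathcal A_-$ and $2\in\mathcal A_+$. Hence they have a common point $a$.

Since $N_\eps(T)=b$ is excluded, for this $a$ one optimal control has $N_\eps(T)<b$ and another has $N_\eps(T)>b$. The two controls are distinct.
\end{proof}

The initial value just found is an indifference point of the kind studied by Skiba \cite{Sk} in optimal growth: two strategies give the same net benefit and different final populations.

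\section{Explicit examples}

\textbf{The role of the initial density.} Let $\vec h=0$ and $2BM\ge1$. For $0<k\le1$ and $\sigma=(T-t)/(4B)$, put
\[
q=k\tanh(k\sigma),\qquad u=\frac{k^2-q^2}{4B(1-q)},\qquad p=\frac qu,\qquad m=\frac q{2B}<M .
\]
Then $q_t=u(q-1)$, from which $u_t=u(m-u)$ and $-p_t=1+(m-2u)p$ follow. These functions therefore solve the optimality system on any $\Omega$. For $T=40B$ the initial value is given by
\[
4Bu(0)=f(k):=\frac{k^2}{\cosh^2(10k)\,(1-k\tanh(10k))}.
\]
We have $f(0+)=0$, $f(\frac1{10})>\frac1{250}$, $f(\frac12)<\frac1{250}$ and $f(1)>1$. Thus the optimality system has at least three solutions when $u_0\equiv1/(1000B)$, however large $B$ is. For large $B$ the left side of \eqref{large} equals $|\Omega|/1000$ in this example. So the lower bound on $B$ in Theorem \ref{T1} must in general grow like the reciprocal of the initial population.

\textbf{The value of the threshold.} For $BM=\frac12$, equation \eqref{ode} gives $y'=-\frac14(1+e^{-s})^2$. Hence $\Theta$ is the root of $s=\frac32+2e^{-s}+\frac12e^{-2s}$. This gives $\Theta\approx1.833$ and $T^*\approx7.67B$. For fixed $B$, Lemma \ref{theta} shows that $T^*\to4B$ as $M\to\infty$. Therefore $T\le4B$ is necessary and sufficient for uniqueness to hold for all $M$, $\vec h$ and $u_0$.

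\textbf{The simulations of \cite{BLLZ}.} These use $T=1$. Theorem \ref{T2} proves uniqueness in the no-flux examples with $B=0.5$, with $B=1$, and with $(B,M)=(0.1,1)$. For $(B,M)=(0.1,10)$ we have $T^*<0.74$. Uniqueness then fails for some drift and initial density by Theorem \ref{T3}, and we do not decide it for the particular data simulated there.

\end{document}
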